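\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\pot}{pot}
\newcommand{\wta}{\mathrm{WTA}}
\newcommand{\ewta}{\textrm{\upshape WTA-EXP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1}}

\title{Winner-Take-All in Optimal Time with a Single Auxiliary Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the winner-take-all (WTA) problem in stochastic spiking neural networks. Lynch, Musco and Parter showed that two auxiliary inhibitors can select one of $n$ inputs, from any initial state and with failure probability $\delta$, in $O(\log n\cdot\log(1/\delta))$ steps. They conjectured that every network with two auxiliary neurons needs $\Omega(\log n/\log\log n)$ steps, and asked whether one auxiliary neuron can suffice when a spike acts for more than one step.

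We give a network whose only auxiliary neuron is an inhibitor with spikes that act for two steps, and which converges from any initial state in
\[
O\big(\min\{\log n,\ \log\log(n/\delta)\}\big)
\]
steps. It has $n\cdot\mathrm{polylog}(n/\delta)$ synapses. When all spikes act for one step, the same bounds hold with one inhibitory and one excitatory auxiliary neuron. This answers the question and disproves the conjecture. We also show that the convergence time is optimal in both $n$ and $\delta$ for any constant number of inhibitors, and that neither network can do with fewer auxiliary neurons if the winner is to persist.
\end{abstract}

\section{Background and Introduction to Results}

Competition between neurons is carried by inhibition, and inhibitory neurons are a minority in the brain. It is therefore natural to ask how few of them a fast competition needs. We study this question in the model of Lynch, Musco and Parter \cite{LMP17,LMP19}, where it becomes a question about network size and running time.

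\subsection{Spiking Neural Networks}

A spiking neural network (SNN) runs in synchronous steps. Each neuron fires with a probability that increases with a weighted sum of the spikes it has just received. Each neuron is excitatory or inhibitory, meaning that all of its outgoing weights have the same sign. Inputs and outputs are excitatory, so all inhibition comes from \emph{auxiliary} neurons. In the basic model a spike affects only the next step. With \emph{history period} $h$ it affects the next $h$ steps.

\subsection{The Winner-Take-All Problem}

A WTA network has $n$ inputs and $n$ corresponding outputs. Some of the inputs fire continually. The network must reach, and then keep, a state in which exactly one of their outputs fires. It must do so from every initial state. WTA is a standard building block of neural circuits; see \cite{Maa00} for its computational power.

The asymptotic study of the problem began in \cite{LMP17}, for symmetric networks with no connections between outputs and with a slightly different timing convention. For those networks, $\alpha\ge2$ inhibitors give expected time $O(\alpha\log^{1/(\alpha-1)}n)$ and require expected time $\Omega(\log\log n/\log\alpha)$. One inhibitor requires time $n^{\Omega(1)}$, and polynomially small failure probability requires time $\Omega(\log n)$ with any number of inhibitors.

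We use the model of \cite{LMP19}. The main construction there (Theorems 3.2 and 3.3) has two inhibitors. It converges within $72(\log_2n+1)(\log_2(1/\delta)+1)$ steps with probability $1-\delta$, and in $O(\log n)$ expected steps. That paper proves an $\Omega(\log n/\log\log n)$ lower bound for symmetric networks with two auxiliary neurons, and conjectures the same bound for all networks with two auxiliary neurons (Section 4.2). It rules out a single auxiliary neuron in a restricted class of networks without history, and asks whether history makes a single auxiliary neuron sufficient (Section 6.1.1).

With a growing number of inhibitors, constant time is possible at constant failure probability. This is done in \cite{LMP19} with $\lceil\log_2n\rceil+1$ inhibitors and history period $2$, and Senge \cite{Sen26} reports a network with $\lceil\log_2n\rceil+2$ inhibitors and no history. Su, Chang and Lynch \cite{SCL19} study WTA for random input spike trains, in a model where outputs may inhibit one another directly.

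\subsection{Our Contributions}

\subsubsection{Network Constructions and Runtime Bounds}

We construct two networks with one inhibitor each (Theorems \ref{thm:main} and \ref{thm:exp}).

\begin{center}
\begin{tabular}{|l|l|c|l|}
\hline
Network & Auxiliary neurons & History & Convergence time\\
\hline
\cite{LMP19} & two inhibitory & $1$ & $O(\log n\cdot\log(1/\delta))$\\
$\mathcal B$ & one inhibitory, one excitatory & $1$ & $O(\min\{\log n,\log\log(n/\delta)\})$\\
$\mathcal H$ & one inhibitory & $2$ & $O(\min\{\log n,\log\log(n/\delta)\})$\\
\hline
\end{tabular}
\end{center}

For $\delta=1/\mathrm{poly}(n)$ the time falls from $O(\log^2n)$ to $O(\log\log n)$. The expected time falls from $O(\log n)$ to $O(\log\log n)$. Network $\mathcal B$ disproves the conjecture on two auxiliary neurons, and network $\mathcal H$ answers the question on one. The construction works for every spike probability function allowed by the model.

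There are two main ideas. First, the inhibitor's last two firing states give it four distinct signals. Second, the outputs are unconstrained until convergence, so they can serve as working memory, provided that each of them can still win. The resulting networks are asymmetric and have excitatory connections between outputs. They have $O(n\log^7(n/\delta))$ synapses, against $O(n)$ in \cite{LMP19}, and their weights are larger by a factor of $O(n^2)$.

Several ingredients are borrowed. Holding the winner with a self-loop, and restarting after silence, come from \cite{LMP17,LMP19}. Binary search on the logarithm of the number of contenders is due to Willard \cite{Wil86}. We separate a small set by evaluating polynomials, as in the codes of Kautz and Singleton \cite{KS64}. That knowing the exact size of a set makes tests on it monotone is the principle behind slice functions \cite{Ber82}.

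\subsubsection{Lower Bounds}

Two short arguments show that the constructions are optimal. Theorem \ref{thm:time} gives a matching time bound for all networks with a constant number of inhibitors. It extends the bound of \cite{LMP17} to unrestricted networks, using the chain method of Markov \cite{Mar58} and of Santha and Wilson \cite{SW93} for circuits with few negations. Theorem \ref{thm:size} shows that a long stability period requires an inhibitor and, without history, two auxiliary neurons.

\subsection{Road Map}

Section \ref{sec:model} defines the model. Section \ref{sec:upper} gives the networks and their analysis. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:open} lists open questions.

\section{Spiking Neural Network Model}\label{sec:model}

The definitions in this section are those of \cite{LMP19}.

\subsection{Network Structure}

An SNN with history period $h\ge1$ has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$, and some auxiliary neurons. It has real biases $b(u)$ and real weights $w(v,u,l)$ for $1\le l\le h$. A \emph{synapse} is a nonzero weight. No synapse enters an input, and self-loops are allowed. Each neuron $v$ is \emph{excitatory}, with all $w(v,u,l)\ge0$, or \emph{inhibitory}, with all $w(v,u,l)\le0$. Inputs and outputs are excitatory.

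The \emph{spike probability function} $f:\mathbb R\to[0,1]$ is continuous and monotonically increasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. The standard example is the sigmoid $f(z)=1/(1+e^{-z})$.

\subsection{Network Dynamics}

Let $u^t\in\{0,1\}$ indicate whether $u$ fires at time $t$. Inputs are constant in time, and those that fire are \emph{active}. The states of the other neurons at times $0,\dots,h-1$ are arbitrary. At each time $t\ge h$, every non-input neuron $u$ fires independently with probability $f(\pot(u,t))$, where
\[
\pot(u,t)=\sum_{l=1}^h\sum_v w(v,u,l)\,v^{t-l}-b(u).
\]
We write $Y^t$ for the set of outputs that fire at time $t$, and $x_v$ for the input corresponding to an output $v$.

\subsection{The Winner-Take-All Problem}

\begin{definition}[WTA]
The set $Y^t$ is \emph{valid} if it consists of one output whose input is active, or if it is empty and no input is active. Given a positive integer $t_s$, the \emph{convergence time} is the least $t$ such that $Y^t$ is valid and $Y^t=\dots=Y^{t+t_s}$.

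For a positive integer $t_c$, a network solves $\wta(n,t_c,t_s,\delta)$ if, for every input and all initial states, the convergence time is at most $t_c$ with probability at least $1-\delta$. It solves $\ewta(n,t_c,t_s)$ if the expected convergence time is always at most $t_c$.
\end{definition}

We assume throughout that $n\ge2$ and $0<\delta\le1/2$.

\section{A One-Inhibitor Solution to the WTA Problem}\label{sec:upper}

\subsection{Network Definition}

Fix $n,t_s,\delta$ and $f$. Choose a weight scale $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\varepsilon:=\max\{f(-\gamma/2),\,1-f(\gamma/2)\}\le\frac{\delta}{28(n+2)^2t_s^2}.
\end{equation}
For the sigmoid we have $\varepsilon\le e^{-\gamma/2}$, so the condition $\gamma\ge4\ln((n+2)t_s/\delta)+10$ of \cite{LMP19} suffices.

Put $\kappa=\ln(4/\delta)$, let $L$ be the least power of two with $L\ge8\ln(4n/\delta)$, and put $q=L^3$. Then $L\ge8\kappa$ and $L\ge\log_2n$. Let $\F$ be the field with $q$ elements, ordered arbitrarily.

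\begin{definition}[Layout of the Outputs]
One output is called $r$. The others are \emph{tree neurons} or \emph{pool neurons}.

If $n<8L^{13}$, we use the \emph{one-tree layout}. The other $n-1$ outputs form a binary tree of depth at most $\log_2n$, and the pool is empty.

Otherwise we use the \emph{two-tree layout}, with the following tree neurons.
\begin{itemize}
\item The \emph{upper tree} is a complete binary tree with leaves $u_0,\dots,u_{2q^2-1}$, from left to right.
\item For $\ell<q^2$, the leaf $u_\ell$ has a single child, the \emph{sampler} $u'_\ell$. Each of the other $q^2$ upper leaves also has a single child. These children are the \emph{buckets} $g_{c,d}$, for $c,d\in\F$.
\item The \emph{lower tree} is a complete binary tree whose leaves are the triples $(s,c,d)\in\{1,\dots,L\}\times\F\times\F$, in lexicographic order. Its top neuron $\rho$ is the single child of every sampler.
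\end{itemize}
This uses fewer than $3L^7$ outputs. The rest, apart from $r$, form the pool. Give each pool neuron $y$ a distinct polynomial $P_y$ over $\F$ of degree less than $L$. This is possible because $q^L\ge n$.
\end{definition}

The \emph{root} is the top neuron of the single tree or of the upper tree. The \emph{depth} of a tree neuron is its distance from the root along child edges. Let $\Delta$ be the largest depth. In the two-tree layout $\Delta=13\log_2L+3$. Since $L<16\ln(4n/\delta)$, both layouts satisfy
\begin{equation}\label{eq:depth}
\Delta\le\min\{\log_2n,\ 13\log_2\ln(4n/\delta)+55\}.
\end{equation}

The \emph{supporters} of a tree neuron are its parents and, if it is the right one of two children, its left sibling. A bucket is also supported by every non-leaf neuron of the lower tree. The root has no supporters, and buckets support nothing.

In the formulas below, the name of a neuron stands for its current state. We write $Y$ for the set of firing outputs, $S$ for the set of firing pool neurons, and $Z$ for the set of firing tree neurons other than buckets. Let $p(v)$ be the number of firing supporters of $v$. Let $k<n$ be the number of pool neurons with active inputs, and put $\theta_\ell=\min\{2^\ell,n\}$. Note that $\theta_\ell=n$ for all $\ell\ge q^2-1$.

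\begin{definition}[Eligibility]
For a tree neuron $v$, let $D(v)$ consist of $v$ and all neurons reachable from it along child edges. Give $v$ a \emph{count} $m(v)$ and a \emph{threshold} $\theta(v)\in\{1,\dots,n\}$ as follows.
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Neuron $v$ & $m(v)$ & $\theta(v)$\\
\hline
in the one-tree layout & $0$ & $1$\\
upper, with leftmost leaf $u_\ell$ & $k$ & $\theta_\ell$\\
sampler $u'_\ell$ & $k+n(|S|-u'_\ell)$ & $\theta_\ell$\\
bucket $g_{c,d}$ & $|\{y\in S:P_y(c)=d\}|$ & $1$\\
lower, with leaves $I\times\F\times\F$ & $|S|$ & $\min I$\\
lower, with leaves $\{s\}\times I\times\F$, $I\ne\F$ & $\sum_{c\in I,\,d\in\F}g_{c,d}$ & $|I|(s-1)+1$\\
lower, with leaves $\{s\}\times\{c\}\times I$, $I\ne\F$ & $|\{y\in S:P_y(c)\in I\}|$ & $1$\\
\hline
\end{tabular}
\end{center}
We call $v$ \emph{eligible} if some neuron of $D(v)$ has an active input, or if $m(v)\ge\theta(v)$. Since $m(v)\ge-n$, this holds exactly when the following quantity is positive:
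\[
T(v)=2n\sum_{z\in D(v)}x_z+m(v)-\theta(v)+\tfrac12 .
\]
\end{definition}

Each sampler has a probability $\pi_\ell$ and an offset $\eta_\ell$.
\begin{itemize}
\item If $\theta_\ell=n$, put $\pi_\ell=0$ and $\eta_\ell=-1/2$.
\item If $\theta_\ell\le2\kappa$, put $\pi_\ell=1$ and $\eta_\ell=1/2$.
\item Otherwise put $\pi_\ell=\kappa/\theta_\ell\in(1/n,1/2)$, and choose $\eta_\ell\in(-1/2,1/2)$ with $f(\gamma\eta_\ell)=\pi_\ell$. Such a value exists by \eqref{eq:gamma} and continuity.
\end{itemize}

For a pool neuron $y$, let $\sigma(y)$ be the sum of the following contributions from the firing tree neurons. An upper leaf contributes $2$. The sampler $u'_\ell$ contributes $11/2+\eta_\ell\in[5,6]$. A lower leaf $(s,c,d)$ with $P_y(c)=d$ contributes $2$, and any other lower neuron contributes $1$. All remaining neurons contribute $0$.

\begin{definition}[The Networks $\mathcal H$ and $\mathcal B$]\label{def:net}
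Both networks have one inhibitor $a$. Write $A=a^t$ for its current state.
\begin{itemize}
\item $\mathcal H$ has history period $2$ and no other auxiliary neuron. Here $B$ denotes $a^{t-1}$.
\item $\mathcal B$ has history period $1$ and one excitatory auxiliary neuron $e$. Here $B$ denotes $1-e^t$.
\end{itemize}
The potentials are $\pot(u,t+1)=\gamma\phi(u)$, where the right side is evaluated at time $t$ and
\begin{align*}
\phi(e)&=\tfrac12-A,\\
\phi(a)&=|Y|+(n+2)r-(n+1)A-nB+n-\tfrac12,\\
\phi(r)&=(n+3)x_r+|Z|-nB-\tfrac52,\\
\phi(v)&=2n^2\,(6v-6A-B)+T(v)&&\text{for the root }v,\\
\phi(v)&=2n^2\,\big(7v+2p(v)-6A-B-1\big)+T(v)&&\text{for other tree neurons }v,\\
\phi(y)&=7n(x_y-1)+8(y-1)+\sigma(y)-2(A+B)+\tfrac52&&\text{for pool neurons }y.
\end{align*}
\end{definition}

Every $\phi(u)$ is affine in the firing states. The coefficients of inputs and outputs are nonnegative; for a sampler's self-loop the coefficient is $14n^2-n$. The coefficients of $A$ and $B$ are nonpositive, so those of $e$ are nonnegative. Thus both networks are SNNs, with weights and biases of magnitude $O(n^2\gamma)$.

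In the one-tree layout each input feeds at most $\Delta+1$ neurons, and there are $O(n)$ other synapses. In the two-tree layout, all but $2n$ synapses touch a tree neuron, $r$, or an auxiliary neuron. So both layouts have $O(nL^7)$ synapses.

\subsubsection{Intuition Behind the Network}

The pair $(B,A)$ records the inhibitor's last two states. We call it the \emph{phase} and name its four values:
\[
\textit{start}=(0,0),\qquad\textit{hold}=(0,1),\qquad\textit{prune}=(1,1),\qquad\textit{grow}=(1,0).
\]
A single firing output makes the inhibitor fire at every second step, so the phase alternates between grow and hold. Several firing outputs cause a prune phase. Silence causes a start phase, which makes the root fire.

A firing tree neuron acts as a token. Its eligible children begin to fire after a grow phase, and it stops after the next prune phase. If both children fire, then $r$ requests a second prune phase, which removes the left child. The token therefore performs a binary search. If it runs out of eligible children at a neuron whose own input is active, that neuron wins.

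In the two-tree layout, the upper search estimates $k$ within a factor of two. A sampler then makes at most $L$ pool neurons fire. The lower search finds their exact number $s$, a point $c$ at which their polynomials are all different, and one value $d$ taken there. The leaf $(s,c,d)$ lets just one of them survive the last prune phase. Support has no cycles, so repeated prune phases clear away any initial activity that does not produce a winner.

\begin{theorem}[One-Inhibitor WTA]\label{thm:main}
For every spike probability function $f$ and every $\gamma$ satisfying \eqref{eq:gamma}, the networks $\mathcal H$ and $\mathcal B$ solve $\wta(n,t_c,t_s,\delta)$ for all
\[
t_c\ge14\min\{\log_2n,\ 13\log_2\ln(4n/\delta)+55\}+29.
\]
They have $O(n\log^7(n/\delta))$ synapses.
\end{theorem}

\begin{theorem}[One-Inhibitor Expected-Time WTA]\label{thm:exp}
The networks $\mathcal H$ and $\mathcal B$ built with $\delta=1/2$ solve $\ewta(n,t_c,t_s)$ for all $t_c\ge56\Delta+114$. This bound is $O(\log\log n)$.
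\end{theorem}

\spara{Proof Roadmap.}
Section \ref{sec:onestep} sets aside the unwanted noise and describes single steps. Section \ref{sec:stable} identifies states in which the winner persists. Section \ref{sec:flush} shows that every execution soon reaches such a state or resets. Section \ref{sec:search} follows the search after a reset, and Section \ref{sec:complete} restores the noise.

\subsection{Basic Results and One-Step Lemmas}\label{sec:onestep}

In the \emph{ideal network}, a neuron $u$ fires surely if $\phi(u)\ge1/2$, is surely silent if $\phi(u)\le-1/2$, and otherwise fires with probability $f(\gamma\phi(u))$. The last case can arise only for a pool neuron while a sampler fires, since all other values of $\phi$ lie in $\mathbb Z+1/2$.

In the ideal network $B^{t+1}=A^t$ for both $\mathcal H$ and $\mathcal B$. So the two define the same Markov chain on \emph{states} $(Y,B,A)$. Until Section \ref{sec:complete} we study this chain, started from an arbitrary state at time $0$.

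\begin{lemma}[Phase Transitions]\label{lem:phase}
The next phase is determined as follows.
\begin{enumerate}
\item Start is followed by hold.
\item Grow is followed by hold if $Y\ne\emptyset$, and by start otherwise.
\item Hold is followed by prune if $|Y|\ge2$ or $r$ fires, and by grow otherwise.
\item Prune is followed by prune if $r$ fires, and by grow otherwise.
\end{enumerate}
If $x_r=1$, then $r$ fires at the next step. If $x_r=0$, then $r$ fires at the next step exactly when $|Z|\ge3$ and the phase is start or hold.
\end{lemma}

\begin{proof}
In the four phases, in the order listed, $\phi(a)-|Y|-(n+2)r$ equals $n-\frac12$, $-\frac12$, $-\frac32$ and $-n-\frac32$. The transitions follow because $|Y|\le n$. The claims about $r$ follow from $0\le|Z|<n$.
\end{proof}

\begin{lemma}[Tree Neuron Behavior]\label{lem:tree}
Let $v$ be a tree neuron.
\begin{enumerate}
\item[(a)] If $v$ is silent and $p(v)=0$, it stays silent. The one exception is the root in a start phase, which fires at the next step exactly when it is eligible.
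\item[(b)] If $v$ is silent with $p(v)=1$ in a grow phase, it fires at the next step exactly when it is eligible. If $v$ is silent with $p(v)\le3$ in a hold or prune phase, it stays silent.
\item[(c)] Suppose $v$ fires. After a grow phase it keeps firing. After a hold phase it keeps firing exactly when $p(v)\ge1$ or it is eligible. After a prune phase it keeps firing exactly when $p(v)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each output other than $r$, together with its input, adds at most $2n$ to $T(v)$. Also $T(v)>-2n$. Hence $|T(v)|<2n^2$. Write $\phi(v)=2n^2\Lambda+T(v)$. Then $v$ fires at the next step exactly when $\Lambda>0$, or $\Lambda=0$ and $v$ is eligible. With $p=p(v)$, the values of $\Lambda$ are:
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
 & start & grow & hold & prune\\
\hline
root, silent & $0$ & $-1$ & $-6$ & $-7$\\
root, firing & $6$ & $5$ & $0$ & $-1$\\
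other, silent & $2p-1$ & $2p-2$ & $2p-7$ & $2p-8$\\
other, firing & $2p+6$ & $2p+5$ & $2p$ & $2p-1$\\
\hline
\end{tabular}
\end{center}
All three claims can be read from the table.
\end{proof}

\begin{lemma}[Pool Neuron Behavior]\label{lem:pool}
A pool neuron with an inactive input is silent at all times $t\ge1$. Let $y$ be a pool neuron with an active input.
\begin{enumerate}
\item[(a)] If $y$ is silent, it stays silent when $\sigma(y)=0$, and also when $\sigma(y)\le7$ and the phase is not start.
\item[(b)] If $y$ fires, it keeps firing after a grow or hold phase. After a prune phase it keeps firing if $\sigma(y)\ge2$, and stops if $\sigma(y)\le1$.
\item[(c)] Suppose $y$ is silent and $Z=\{u_\ell,u'_\ell\}$. After a hold phase it fires with probability $\pi_\ell$. After a prune phase it stays silent.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\le\sigma(y)\le6(n-1)$, so $x_y=0$ gives $\phi(y)<-1/2$. For $x_y=1$, the value of $\phi(y)-8(y-1)-\sigma(y)$ is $5/2$ in a start phase, $1/2$ in a grow or hold phase, and $-3/2$ in a prune phase. This gives (a) and (b). In (c) we have $\sigma(y)=15/2+\eta_\ell$, so $\phi(y)$ equals $\eta_\ell$ and $\eta_\ell-2$ respectively.
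\end{proof}

\subsection{Stability}\label{sec:stable}

\begin{definition}[Settled and Reset States]
A state is \emph{settled} if its output is valid and, in the ideal network, never changes again. The \emph{reset state} has phase start and $Y=\emptyset$.
\end{definition}

\begin{lemma}[Stability of a Lone Output]\label{lem:lone}
Suppose $x_r=0$, the phase is grow, and $Y=\{z\}$. The state is settled if $z$ is a pool neuron with an active input, or if $z$ is an eligible tree neuron that supports no eligible neuron.
\end{lemma}

\begin{proof}
Here $p(v)\le1$ for all $v$, $\sigma(y)\le6$ for all $y$, and $|Z|\le1$. By Lemmas \ref{lem:phase}--\ref{lem:pool}, the phase alternates between grow and hold while $Y$ stays equal to $\{z\}$.

It remains to show that $x_z=1$ when $z$ is a tree neuron. An active input in $D(z)\setminus\{z\}$ would make a child of $z$ eligible. So it suffices to rule out $m(z)\ge\theta(z)$. Since only $z$ fires, its count is at most $0$ unless it lies in the upper tree. There, $m(z)\ge\theta(z)$ would give $\theta(z)\le k<n$. The left child of $z$, or its sampler if $z$ is a leaf, would have the same count and threshold and would be eligible. This contradicts the hypothesis.
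\end{proof}

\subsection{Convergence to a Settled or Reset State}\label{sec:flush}

\begin{lemma}[Effect of Repeated Pruning]\label{lem:clear}
Consider a time interval that contains no start phase and ends with its $(2\Delta+4)$-th prune phase. At the next step all tree and pool neurons are silent.
\end{lemma}

\begin{proof}
Give each bucket \emph{level} $2\Delta+2$. Give any other tree neuron a level equal to twice its depth, plus one if it is the right one of two children. There are at most $2\Delta+3$ levels, and every supporter of $v$ has a smaller level than $v$.

By Lemma \ref{lem:tree}(a), the least level of a firing tree neuron does not decrease outside start phases, and a silent tree stays silent. By (a) and (c), a tree neuron that fires after a prune phase had a firing supporter. So each prune phase raises the least level, and the tree is silent after $2\Delta+3$ of them. At the next prune phase $\sigma(y)=0$ for all $y$, so the pool falls silent by Lemma \ref{lem:pool}.
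\end{proof}

\begin{lemma}[Recovery from an Arbitrary State]\label{lem:flush}
By time $10\Delta+23$, the ideal network reaches a settled state or the reset state. If $x_r=1$ or no input is active, it reaches a settled state.
\end{lemma}

\begin{proof}
Suppose $x_r=1$. Then $r$ fires from time $1$, the inhibitor fires from time $2$, and every phase from time $3$ on is prune. By Lemma \ref{lem:clear}, $Y=\{r\}$ from time $2\Delta+7$ on.

Now let $x_r=0$. A start phase at a time $t\ge1$ must follow a grow phase with $Y=\emptyset$, after which no output fires. So every such start phase is the reset state.

We claim that for every $t\ge1$, one of the times $t,\dots,t+4$ has a start phase, a prune phase or a settled state. If neither $t$ nor $t+1$ has a start or prune phase, then some $t'\in\{t,t+1\}$ has a hold phase. We may assume that $t'+1$ has a grow phase. Then at most one output fires at $t'$, and it is not $r$. By the one-step lemmas, no silent output begins to fire at $t'+1$.

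If $Y^{t'+1}=\emptyset$, then $t'+2$ has a start phase. Otherwise $Y^{t'+1}=Y^{t'}=\{z\}$. Here $z$ is a pool neuron with an active input or, by Lemma \ref{lem:tree}(c), an eligible tree neuron. If the state at $t'+1$ is not settled, Lemma \ref{lem:lone} shows that $z$ supports an eligible neuron. Both fire at $t'+2$, which has a hold phase, so $t'+3$ has a prune phase. This proves the claim.

Suppose that no settled or reset state occurs at times $1,\dots,10\Delta+20$. By the claim, these times include $2\Delta+4$ prune phases. Let $t$ be the time of the $(2\Delta+4)$-th. Then $Y^{t+1}=\emptyset$, by Lemma \ref{lem:clear} and because $r$ is silent after a prune phase. A grow phase with $Y=\emptyset$ occurs at $t+1$ or $t+2$, and the reset state follows it.

Finally, if no input is active, then the root is ineligible and the reset state is itself settled.
\end{proof}

\subsection{Convergence to WTA}\label{sec:search}

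In this section $x_r=0$ and some input is active.

\begin{definition}[Token]
The \emph{token is at} a tree neuron $v$ if the phase is grow, $r$ is silent, $v$ fires, and no other tree neuron fires, except that buckets may fire when $v$ is in the lower tree.
\end{definition}

\begin{lemma}[Progress of the Token]\label{lem:move}
Suppose the token is at $v$ at time $t$, and the set $E$ of eligible children of $v$ is nonempty. Suppose also that $v$ has no eligible right sibling at time $t$, and that $v$ is eligible at time $t+1$. Then the token is at the rightmost member of $E$ at time $t+2+|E|$. Apart from buckets outside $E$, the firing tree neurons are as follows, where $E=\{v_0,v_1\}$ from left to right in the last column.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Time & $|E|=1$ & $|E|=2$\\
\hline
$t$ & grow, $\{v\}$ & grow, $\{v\}$\\
$t+1$ & hold, $\{v\}\cup E$ & hold, $\{v,v_0,v_1\}$\\
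$t+2$ & prune, $\{v\}\cup E$ & prune, $\{v,v_0,v_1\}$\\
$t+3$ & grow, $E$ & prune, $\{v_0,v_1\}$\\
$t+4$ & & grow, $\{v_1\}$\\
\hline
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:tree} for the sets and Lemma \ref{lem:phase} for the phases. After the grow phase, $v$ keeps firing and its eligible children join it. The only other tree neurons that can join are buckets, and only if $v$ is in the lower tree. They support nothing and are not counted in $Z$. At most three supporters fire at any time, so no tree neuron joins after a hold or prune phase.

After the hold phase, $v$ survives because it is eligible, and the members of $E$ survive because $v$ supports them. At least two outputs fire at $t+1$, so $t+2$ has a prune phase. This removes $v$ and keeps $E$.

Buckets have no siblings, so $|Z|\ge3$ at time $t+1$ exactly when $|E|=2$. Hence $r$ fires at $t+2$ exactly in that case, and it is silent at the other times in the table. In that case a second prune phase follows. It removes $v_0$, which has no firing supporter, and keeps $v_1$, which is supported by $v_0$.
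\end{proof}

\begin{lemma}[Convergence from the Reset State]\label{lem:run}
From the reset state, the ideal network reaches a settled state within $4\Delta+5$ steps with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
The root is eligible, since a tree neuron has an active input or $k\ge1=\theta_0$. After one step the root fires alone in a hold phase, and after two steps the token is at the root.

We apply Lemma \ref{lem:move} repeatedly. When a child is chosen, it is eligible and has no eligible right sibling. So the lemma's two side conditions hold at that child as long as the eligibility of the child and its sibling has not changed.

\spara{Step 1: Before sampling.}
Until a sampler fires, $\sigma(y)\le4$ for all $y$, so the pool stays silent. Eligibility then depends only on the input. If the token reaches a neuron with no eligible child during this period, the state is settled by Lemma \ref{lem:lone}. This always happens in the one-tree layout, and it happens if the token reaches a bucket.

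Otherwise the token reaches a leaf $u_\ell$ whose sampler is eligible. Every ancestor of an eligible upper leaf is eligible, and the token turns left only when the right child is ineligible. So all upper leaves to the right of $u_\ell$ are ineligible. This has two consequences.
\begin{enumerate}
\item[(i)] No bucket has an active input.
\item[(ii)] If $\theta_\ell<n$, then $k<\theta_{\ell+1}\le2\theta_\ell$, and no lower neuron has an active input.
\end{enumerate}
For (ii), note that $\ell+1<q^2$, so $D(u_{\ell+1})$ contains the lower tree.

\spara{Step 2: Sampling.}
While the token moves to $u'_\ell$, we have $Z=\{u_\ell,u'_\ell\}$ for one hold phase and one prune phase. By Lemma \ref{lem:pool}, when the token arrives, $S$ contains each of the $k$ pool neurons with an active input independently with probability $\pi_\ell$. Call this sample \emph{bad} if $|S|>L$, or if $S=\emptyset$ although $k\ge\theta_\ell$.

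If $\pi_\ell=0$, then $k<n=\theta_\ell$ and the sample is not bad. If $\pi_\ell=1$, then $|S|=k<4\kappa\le L$ by (ii), and again it is not bad. Otherwise $\mathbb E|S|=k\kappa/\theta_\ell<2\kappa\le L/4$, so
\[
\mathbb P[|S|>L]\le\binom kL\pi_\ell^L\le(\mathrm e/4)^L\le\mathrm e^{-\kappa}.
\]
If $k\ge\theta_\ell$, then $\mathbb P[S=\emptyset]\le\mathrm e^{-k\pi_\ell}\le\mathrm e^{-\kappa}$. So the sample is bad with probability at most $2\mathrm e^{-\kappa}=\delta/2$. Assume from now on that it is not bad.

During all later moves of the token, $\sigma(y)\le7$ for every $y$. Every prune phase within a move has $\sigma(y)\ge2$, since a sampler or at least two lower neurons fire. By Lemma \ref{lem:pool}, the set $S$ therefore stays fixed during these moves.

\spara{Step 3: An empty sample.}
If $S=\emptyset$, then $k<\theta_\ell$. So the sampler was eligible because of an active input in $D(u'_\ell)$, and it remains eligible. By (i), all buckets are ineligible, and they stay silent by Lemma \ref{lem:tree}. Every lower neuron has count $0$, so its eligibility is constant. The token descends until it has no eligible child, and then the state is settled by Lemma \ref{lem:lone}.

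\spara{Step 4: A nonempty sample.}
Let $s=|S|\in\{1,\dots,L\}$. The sampler's count is at least $k$, so it remains eligible. Since $\pi_\ell>0$, fact (ii) applies. Hence lower neurons and buckets are eligible only through their counts. In particular $\rho$ is eligible, and the token moves there.

One step after the token reaches $\rho$, the firing buckets are exactly the $g_{c,P_y(c)}$ with $c\in\F$ and $y\in S$, by Lemma \ref{lem:tree}(b). This set stays fixed as long as a non-leaf lower neuron fires. Indeed, its members remain supported, while the other buckets are ineligible and have just one firing supporter in each grow phase. The counts of $\rho$ and its children do not involve buckets. So every count used by the search below is constant over the period in which it is used.

In the first $\log_2L$ levels, a neuron with leaves $I\times\F\times\F$ is eligible exactly when $\min I\le s$. The token takes the rightmost eligible child, so it reaches the neuron with leaves $\{s\}\times\F\times\F$.

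For $c\in\F$, let $N_c=|\{P_y(c):y\in S\}|\le s$. The difference $s-N_c$ is at most the number of pairs in $S$ whose polynomials agree at $c$. Each pair agrees at fewer than $L$ points, so
\[
\sum_{c\in\F}N_c\ \ge\ qs-\binom s2L\ >\ q(s-1).
\]
In the next $\log_2q$ levels, the neuron with leaves $\{s\}\times I\times\F$ is eligible exactly when $\sum_{c\in I}N_c>|I|(s-1)$. If this inequality holds for $I$, it holds for one of the two halves of $I$. So the token reaches a neuron with leaves $\{s\}\times\{c\}\times\F$ and $N_c=s$. For this $c$, the values $P_y(c)$ with $y\in S$ are distinct.

In the last $\log_2q$ levels, a child is eligible exactly when its interval contains one of these values. So the token reaches a leaf $(s,c,d)$ such that exactly one $y^*\in S$ has $P_{y^*}(c)=d$.

A hold phase follows, in which this leaf and all of $S$ fire. The leaf is eligible, so it survives. The next phase is prune, with $S$ unchanged, $Z=\{(s,c,d)\}$ and $r$ silent. No firing tree neuron now has a firing supporter, so the leaf and all buckets fall silent. Moreover $\sigma(y^*)=2$, while $\sigma(y)=1$ for every other $y\in S$. The next state has a grow phase and $Y=\{y^*\}$. It is settled by Lemma \ref{lem:lone}.

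\spara{Completing the proof.}
Placing the token takes two steps. It makes at most $\Delta$ moves, of at most four steps each. The final selection takes three steps.
\end{proof}

\subsection{Completing the Bounds}\label{sec:complete}

Put $t_0=14\Delta+28$. By Lemmas \ref{lem:flush} and \ref{lem:run}, from any state the ideal network is settled after $t_0$ steps with probability at least $1-\delta/2$.

In any state, the real and ideal firing probabilities of a neuron differ by at most $\varepsilon$. There are at most $n+2$ non-input neurons. So the real and ideal networks can be coupled to agree for $t$ steps, except with probability at most $(n+2)t\varepsilon$. In $\mathcal H$ the first full state $(Y,B,A)$ is at time $1$, which adds one step to each bound.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Delta\le\log_2n\le n-1$, we have $t_0+t_s\le14(n+2)t_s$. By \eqref{eq:gamma}, the coupling fails within $t_0+t_s$ steps with probability at most $\delta/2$. So the convergence time is at most $t_0+1$ with probability at least $1-\delta$. Now apply \eqref{eq:depth}. The synapses were counted after Definition \ref{def:net}.
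\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $\tau$ be the largest expected number of steps to convergence over all starting states. It is finite, by Theorem \ref{thm:main} applied to successive time intervals.

After $t_0$ steps the real network is in a settled state with probability at least $1/2$. From a settled state, its output changes within $t_s$ steps with probability at most $(n+2)t_s\varepsilon\le1/(4t_s)$. Applying the Markov property after either kind of failure gives
\[
\tau\le t_0+\frac\tau2+\frac{t_s+\tau}{4t_s}\le t_0+\frac14+\frac{3\tau}4 .
\]
Hence $\tau+1\le4t_0+2=56\Delta+114$.
\end{proof}

\section{WTA Lower Bounds}\label{sec:lower}

The results of this section hold for every $f$ and place no restriction on the connections. We identify an input with its set $J\subseteq[n]=\{1,\dots,n\}$ of active indices.

We couple all executions of a network as follows. Draw independent uniform variables $\xi_{u,t}\in(0,1)$, and let $u$ fire at time $t\ge h$ exactly when $\xi_{u,t}\le f(\pot(u,t))$.

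\subsection{Convergence Time Lower Bound}

\begin{theorem}[Time Lower Bound]\label{thm:time}
Consider an SNN with at most $\alpha\ge1$ inhibitors, any number of excitatory auxiliary neurons, and any history period. If it solves $\wta(n,t_c,t_s,\delta)$, then
\[
(\alpha+1)^{t_c}\ge\tfrac15\min\{n,\ \ln(4n/\delta)\}.
\]
\end{theorem}

For constant $\alpha$, this matches Theorem \ref{thm:main} up to a constant factor for all $n$ and $\delta$.

\spara{Proof Outline.}
We first show that a fast network has few distinct winners along any increasing chain of inputs. We then find a chain with many winners.

\medskip
Start with all non-input neurons silent. For $J\ne\emptyset$, let $\omega(J)\in J$ be the index of the firing output at the first time $t\le t_c$ when the output is valid. If there is no such time, $\omega(J)$ is undefined. Each $\omega(J)$ is defined with probability at least $1-\delta$. Put $W=(\alpha+1)^{t_c}$.

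\begin{lemma}[Winners Along a Chain]\label{lem:chain}
For every value of $\xi$, the function $\omega$ takes at most $W$ values on any chain $J_1\subset\dots\subset J_m$.
\end{lemma}

\begin{proof}
Suppose $J\subset J'$, and the inhibitors behave identically on these two inputs before time $t$. By induction on time, every neuron that fires on $J$ at a time up to $t$ also fires on $J'$ at that time. This is because the inhibitory terms of each potential are equal, and the excitatory terms are at least as large on $J'$.

We claim that, for $t\ge1$, the chain splits into at most $(\alpha+1)^{t-1}$ intervals, within each of which the inhibitors behave identically before time $t$. This is clear for $t=1$. Within one such interval, the set of inhibitors firing at time $t$ grows along the chain, so it changes at most $\alpha$ times. This proves the claim for $t+1$.

Within each interval the sets $Y^t$ are also nested, so at most one singleton occurs among them. Hence $\omega$ takes at most $\sum_{t=1}^{t_c}(\alpha+1)^{t-1}\le W$ values.
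\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Let $i_1,\dots,i_n$ be a uniformly random ordering of $[n]$, independent of $\xi$, and put $J_j=\{i_1,\dots,i_j\}$. Given $\xi$ and $J_j$, the index $i_j$ is uniform in $J_j$. So $\omega(J_j)=i_j$ with probability at least $1/(2j)$. These events give distinct winners for distinct $j$. By Lemma \ref{lem:chain} and linearity of expectation, $W\ge\frac12\ln n$.

Next let $m=\min\{n,\lfloor\log_2(1/\delta)\rfloor\}\ge1$. Since $(2^m-1)\delta<1$, there is a value of $\xi$ for which $\omega$ is defined on every nonempty subset of $[m]$. Start from $[m]$ and repeatedly delete the winner. This gives a chain with $m$ distinct winners, so $W\ge m$.

If $m=n$ we are done. Otherwise $\ln(4/\delta)\le(m+3)\ln2\le3m$, and so $\ln(4n/\delta)\le2W+3W$.
\end{proof}

\subsection{Auxiliary Neuron Lower Bound}

\begin{theorem}[Size Lower Bound]\label{thm:size}
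Suppose an SNN solves $\wta(n,t_c,t_s,\delta)$ with $n\ge3$ and $t_s\ge5t_c\ln(2t_c+2)$. Then it has an inhibitor. If its history period is $1$, it has at least two auxiliary neurons.
\end{theorem}

The second conclusion is proved for a restricted class of networks in \cite[Section 4.1]{LMP19}, and our argument follows the outline given there. We remove the restriction, at the price of assuming a stability period that is longer by a factor of $\Theta(\log n)$.

\begin{proof}
We prove the two conclusions in turn.

\spara{Conclusion 1.}
Suppose there is no inhibitor. Under the coupling, the execution is then monotone in the input and the initial states. Let all non-input neurons fire at times $0,\dots,h-1$, so that the output is not valid at those times.

We claim that for every input $J\ne\emptyset$ there is an $i\in J$ such that $y_i$ fires in each of the next $t_c$ steps with probability more than $3/4$. If not, monotonicity bounds this probability by $3/4$ after every history. A union bound over the convergence time then bounds the success probability by $(t_c+1)(3/4)^{\lfloor t_s/t_c\rfloor}<1/2$, which is impossible.

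Take such an index $i$ for $[n]$, and such an index $j$ for $[n]\setminus\{i\}$. By monotonicity, on input $[n]$ both $y_i$ and $y_j$ fire at all times up to $t_c$ with probability more than $1/2$. This contradicts $\delta\le1/2$.

\spara{Conclusion 2.}
Suppose $h=1$ and the only auxiliary neuron is an inhibitor $a$. Put $\beta=1/(5t_c)$. For every input $J\ne\emptyset$, there is a configuration $C_J$ with output $\{y_i\}$, $i\in J$, from which the output is unchanged at the next step with probability at least $1-\beta$. Otherwise the success probability would be at most $(t_c+1)(1-\beta)^{t_s}<1/2$.

Suppose $|J|\ge2$ and $a$ is silent in $C_J$. Choose $j\in J\setminus\{i\}$, and run the network on input $\{j\}$ with all outputs initially silent. While $Y\subseteq\{y_i\}$, no output has a larger potential than it has after $C_J$. So $Y\subseteq\{y_i\}$ holds up to time $t_c$ with probability at least $1-t_c\beta=4/5$, and the network fails. Hence $a$ fires in $C_J$ whenever $|J|\ge2$.

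Let $y_i$ and $y_j$ be the firing outputs of $C_{[n]}$ and $C_{[n]\setminus\{i\}}$. The inhibitor fires in both configurations. So on input $[n]$, whenever $y_i$ or $y_j$ fires, it fires again with probability at least $1-\beta$, whatever the other neurons do. If both fire initially, both fire up to time $t_c$ with probability at least $1-2t_c\beta=3/5$. This is again a contradiction.
\end{proof}

\section{Discussion and Future Work}\label{sec:open}

One inhibitor whose spikes act for two steps solves WTA as quickly, up to a constant factor, as any network with a constant number of inhibitors. Additional excitatory auxiliary neurons and longer history do not improve the order of the time bound. Three questions remain.

\begin{itemize}
\item Can the same time be achieved with $O(n)$ synapses, or with weights of magnitude $O(\gamma)$, as in the two-inhibitor network of \cite{LMP19}?
\item Our networks favor some outputs over others. Can one auxiliary neuron select a nearly uniform active input in $O(\log\log n)$ steps?
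\item Can one auxiliary neuron give a convergence time that depends only on $\delta$ and the number of active inputs, and is doubly logarithmic in that number?
\end{itemize}

\end{document}
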